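# A Note on the Hardness of the Discrete Inverse Sturm–Liouville Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete inverse Sturm–Liouville problem asks for a real potential whose $n\times n$ finite-difference operator has a given spectrum. Its continuous counterpart is always solvable near the spectrum of the zero potential, and semidefinite relaxations have been proposed for the discrete problem. In this note we prove that the discrete problem is strongly NP-hard. This remains true for spectra within $n^{-a}$ of that of the zero potential, for any fixed $a$, and when an inverse-polynomial error is tolerated. We also prove an unconditional lower bound for the semidefinite hierarchy: some of these spectra admit no infeasibility certificate of degree at most $n^{c}$ with coefficients at most $\exp(n^{c})$. Both results come from an explicit formula for the second-order term of the spectral map, which lets us embed Boolean equations in a spectrum.

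## 1 Introduction

The discrete inverse Sturm–Liouville problem asks for a potential whose finite-difference operator has a given list of eigenvalues. It is a basic model for inferring the properties of a vibrating system from its frequencies [4, 11], and much of what is known about it and its neighbors suggests tractability. In the continuous problem, every small $\ell^2$ perturbation of the Dirichlet spectrum of the zero potential is attained [17]. If the off-diagonal entries of the matrix may vary, every simple spectrum is attained and a solution can be computed efficiently [6]. With these entries fixed, a complex solution always exists [8] (see also [5]), and a real one exists when the eigenvalues are well separated [10].

Candogan, Soh and Chandrasekaran [3] developed semidefinite relaxations for the general affine inverse eigenvalue problem (IEP) and reported encouraging experiments on Sturm–Liouville instances. They also noted that the general problem is NP-hard. That hardness uses the freedom to choose the affine space, whereas in the Sturm–Liouville problem the space is fixed and the spectrum is the only input. We ask whether this special case is itself hard, and we show that it is.

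The closest hardness result we know is that of Borobia and Canogar [2] for real spectra of nonnegative matrices. Their reduction from Partition forces the matrix to split into blocks and needs exponentially large numbers. Our matrices are irreducible, and our eigenvalues have $O(\log n)$ bits. The computability of the continuous problem is studied in [1].

Let $N=n+1$, and let $A$ be the adjacency matrix of the path on $n$ vertices. Discretizing a Sturm–Liouville operator on $[0,\pi]$ with Dirichlet conditions gives $\frac{N^2}{\pi^2}(2I-A)+D$, with $D$ diagonal. This equals $\frac{N^2}{\pi^2}(2I-H(d))$, where
$$H(d)=A+\operatorname{diag}(d),\qquad \operatorname{diag}(d)=-\pi^2N^{-2}D .$$
Write $E_1(d)>\dots>E_n(d)$ for the eigenvalues of $H(d)$. The *free spectrum* is $\mu_k=E_k(0)=2\cos(k\pi/N)$.

**Discrete Inverse Sturm–Liouville Problem.** *Given $\lambda_1>\dots>\lambda_n$, decide whether there is $d\in\mathbb R^n$ with $E_k(d)=\lambda_k$ for all $k$.*

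In the formulation of [3] the unknowns are the spectral projections $Z_1,\dots,Z_n$, which are real symmetric matrices. Including the redundant equations proposed there, the system is
$$\mathcal S^+_{\rm iep}:\quad \sum_kZ_k=I,\quad \operatorname{Tr}Z_k=1,\quad Z_kZ_l=\delta_{kl}Z_k,\quad f_{st}:=\sum_k\lambda_k(Z_k)_{st}-A_{st}=0\ \ (s<t).\tag{1}$$
Following Parrilo [16] and Lasserre [14], the relaxations search for an infeasibility certificate
$$-1=\sum_j g_j^2+\sum_f h_f\,f .\tag{2}$$
Here $f$ ranges over the scalar equations in (1), each written as a polynomial set to zero, and the multipliers $h_f$ have bounded degree.

We prove two results. Theorem 6 shows that it is NP-hard to distinguish attainable spectra from spectra at inverse-polynomial distance from every attainable one, even within $N^{-a}$ of the free spectrum. The potentials involved can therefore be taken to be samples of functions that are small in any fixed $C^k$ norm. Theorem 8 shows, with no complexity assumption, that some of these spectra require certificates (2) with degree $n^{\Omega(1)}$ or coefficients $\exp(n^{\Omega(1)})$.

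**Connection to Boolean equations.** The Jacobian of the spectral map at $d=0$ vanishes on antisymmetric potentials, so about half of the equations are quadratic to leading order. In Section 2 we put them in the form
$$y_pT_p^2-(T^2)_p=\rho_p,$$
where $T$ is a discrete antiderivative of the potential, subscripts denote sine coefficients, and $y_p$ is of order $p$. At high frequencies the first term dominates, and prescribing $\rho_p=y_p$ forces $T_p\approx\pm1$. At other frequencies, the requirement $T_p^2\ge0$ constrains the convolution of these signs with themselves. The main work is to control all the remaining unknowns, including those at low frequencies where neither term dominates. Section 2.2 supplies the estimates, and Section 3 carries out the reduction.

## 2 Quadratic Equations for Small Potentials

Throughout, $N$ is even and large, and $c,C$ denote positive absolute constants.

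### 2.1 From Spectra to Quadratic Equations

Put $s_q=\sin(q\pi/2N)$. The eigenvector of $A$ for $\mu_k$ has entries $\sqrt{2/N}\sin(kj\pi/N)$. We have $\mu_k-\mu_l=-4s_{k-l}s_{k+l}$, so the free eigenvalues are at least $12N^{-2}$ apart.

For complex $d$ with $\|d\|_\infty\le N^{-2}$, the resolvent of $H(d)$ has norm at most $N^2$ on the circle of radius $2N^{-2}$ about $\mu_k$. Integrating over this circle gives a rank-one spectral projection $Z_k(d)$ that is holomorphic in $d$ and has norm at most $2$. It also extends $E_k$ holomorphically, with $|E_k(d)-\mu_k|\le2N^{-2}$. For $\|d\|_\infty\le N^{-2}/2$, Cauchy's estimates give
$$E_k(d)=\mu_k+E_k^{(1)}(d)+E_k^{(2)}(d)+O(N^4\|d\|_\infty^3).\tag{3}$$
If $\hat D$ is the matrix of $\operatorname{diag}(d)$ in the eigenbasis of $A$, the usual perturbation formulas are
$$E_k^{(1)}(d)=\hat D_{kk}=\frac1N\sum_jd_j\Big(1-\cos\frac{2\pi kj}N\Big),\qquad E_k^{(2)}(d)=\sum_{l\ne k}\frac{\hat D_{kl}^2}{\mu_k-\mu_l}.$$
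Conjugation by $\operatorname{diag}((-1)^j)$ shows that $E_{N-k}(d)=-E_k(-d)$. Hence $E^{(1)}_{N-k}=E^{(1)}_k$ and $E^{(2)}_{N-k}=-E^{(2)}_k$. Reversing $d$ preserves the spectrum, so an *antisymmetric* potential, one with $d_{N-j}=-d_j$, satisfies $E_{N-k}(d)=-E_k(d)$.

Let $t_m=\pi(m+\frac12)/N$ for $0\le m<N$. Let $V$ be the space of functions on these nodes that are invariant under $t\mapsto\pi-t$, with
$$\langle f,g\rangle=\frac2N\sum_mf(t_m)g(t_m).$$
For complex functions we keep this pairing bilinear and put $\|f\|^2=\langle\bar f,f\rangle$. The functions $\phi_p=\sin pt$, for $p\in P=\{1,3,\dots,N-1\}$, form an orthonormal basis of $V$, and we write $f_p=\langle f,\phi_p\rangle$. Let $V_0$ be the orthogonal complement of the constants, and let $\Pi$ be the projection onto $V_0$. Put $\psi_k=\cos2kt$. The $\psi_k$ with $1\le k<N/2$ form an orthonormal basis of $V_0$, and $\psi_{N-k}=-\psi_k$.

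Set $y_p=Ns_p/2$, so that $p/2\le y_p\le p$. Summing a geometric series gives $\langle\sin qt,1\rangle=2/(Ns_q)$ for odd $q$. Consequently
$$\langle1,\phi_p\rangle=\frac1{y_p},\qquad \langle\cos qt,\phi_p\rangle=\frac1N\Big(\frac1{s_{p-q}}+\frac1{s_{p+q}}\Big)\quad(q\text{ even}).\tag{4}$$
The difference operator
$$(\nabla T)_j=T(t_j)-T(t_{j-1})=2\sum_{p\in P}s_pT_p\cos\frac{pj\pi}N,\qquad 1\le j\le n,\tag{5}$$
maps $V_0$ bijectively onto the antisymmetric potentials. Finally, define
$$\mathcal J_Tu=\sum_{p\in P}y_pT_pu_p\phi_p-Tu,\qquad \Phi(T)=\mathcal J_TT,$$
where $Tu$ is the pointwise product. The form $\langle\mathcal J_Tu,v\rangle$ is symmetric in $T,u,v$, and (4) gives $\mathcal J_T1=0$. Thus $\mathcal J_T$ and $\Phi$ take values in $V_0$.

**Proposition 1.** *For every $T\in V$, real or complex, $E_k^{(1)}(\nabla T)=0$ and $E_k^{(2)}(\nabla T)=\frac12\langle\Phi(T),\psi_k\rangle$.*

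*Proof.* Define $T_q=\langle T,\sin qt\rangle$ and $a_q=s_qT_q$ for all odd $q$, and put $a_q=0$ for even $q$. The sequence $a_q$ is even and $2N$-periodic. By (5) and the orthogonality of cosines, $\hat D_{kl}=a_{k-l}-a_{k+l}$. In particular $\hat D_{kk}=0$.

Extend the sum defining $E_k^{(2)}$ to all $l$ modulo $2N$ with $k-l$ odd, which doubles it, and substitute $p=k-l$. This gives
$$E_k^{(2)}(\nabla T)=-\frac18\sum_{p\in\pm P}\frac{(a_p-a_{2k-p})^2}{s_ps_{2k-p}}
=\frac14\sum_{p\in P}\Big[s_pT_p^2\Big(\frac1{s_{p-2k}}+\frac1{s_{p+2k}}\Big)-T_p(T_{p-2k}+T_{p+2k})\Big].$$
By (4), the first term in the bracket is $2y_pT_p^2\langle\phi_p,\psi_k\rangle$. Since $T_{p-2k}+T_{p+2k}=2(T\psi_k)_p$, the subtracted terms sum to $2\langle T^2,\psi_k\rangle$. ∎

### 2.2 Two Positive Definite Forms

We use the norms
$$\|u\|_\pm^2=\sum_pp^{\pm1/2}|u_p|^2,\qquad \|u\|_X=\|u\|_++\max_p\sqrt p\,|u_p|,\qquad \|f\|_Y=\|f\|_-+\max_p|f_p|.$$
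By (4) we have $\|1\|_X\le C$, so $\Pi$ has norm at most $C$ in each of them.

The Hausdorff–Young and Hölder inequalities give $\|v\|_{L^4}\le(\sum|v_p|^{4/3})^{3/4}\le C(\log N)^{1/4}\|v\|_+$. We also have $|\langle fg,v\rangle|\le\|f\|\,\|g\|_{L^4}\|v\|_{L^4}$ and $|(fg)_p|\le\|f\|\,\|g\|$. Together with $|y_pu_pv_p|\le\|u\|_X\sqrt p\,|v_p|$, these yield
$$\|fg\|_Y\le C\log N\,\|f\|\,\|g\|_+,\qquad \|\mathcal J_uv\|_Y\le C\log N\,\|u\|_X\|v\|_X.\tag{6}$$

For $\alpha\in\{0,\frac12\}$ define $G^\alpha\in V$ by
$$G^\alpha(t_m)=N^\alpha\Big(\sum_{j=m+1}^{N-1}j^{-1-\alpha}+\sum_{j=N-m}^{N-1}j^{-1-\alpha}\Big),$$
and write $K=G^0$ and $G=G^{1/2}$. We use $K$ to bound arbitrary solutions of the quadratic equations and $G$ to construct solutions. The proof of part (iii) below combines two standard devices, a ground state representation (see [7]) and the dual Hardy inequality.

**Proposition 2.** *The following estimates hold.*

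1. *(i) $c\sqrt p\le y_pG_p\le C\sqrt p$, $\ 0\le y_pK_p\le C\log N$, and $\|G\|^2\le C\log N$.*
2. *(ii) If $p,p'\in P$ and $p'\le N/2$, then*
$$|(G\phi_{p'})_p|\le \frac{C}{(1+|p-p'|)^{1/2}},\qquad |(K\phi_{p'})_p|\le\frac{C\log N}{1+|p-p'|}.$$
3. *(iii) For real or complex $u\in V_0$, we have $\langle\bar u,\mathcal J_Ku\rangle\ge c\|u\|^2$ and $\langle\bar u,\mathcal J_Gu\rangle\ge c\|u\|_+^2$.*

*Proof.* Let $g=\nabla G^\alpha$, so that $g_j=N^\alpha((N-j)^{-1-\alpha}-j^{-1-\alpha})$. On $0\le m<N/2$, the function $G^\alpha(t_m)$ is positive and decreasing. It is at most $C_\alpha(N/(m+1))^\alpha$ there, with $C_{1/2}=C$ and $C_0=C\log N$.

(i) The bound on $\|G\|$ follows from this pointwise bound. Summation by parts gives
$$y_pG^\alpha_p=G^\alpha(t_0)+\frac12\sum_jg_j\cos\frac{pj\pi}N=N^\alpha\sum_{j=1}^{N-1}j^{-1-\alpha}\Big(1-\cos\frac{pj\pi}N\Big).$$
The last factor is of order $(pj/N)^2$ for $j\le N/p$ and always lies in $[0,2]$. This gives the other bounds.

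(ii) Let $q$ be even with $0<|q|\le3N/2$. Sums of $\cos qt_m$ over consecutive $m$ have modulus at most $1/|s_q|\le CN/|q|$. In $\langle G^\alpha,\cos qt\rangle$, bound the terms with $m<\lfloor N/|q|\rfloor$ directly and the remaining terms with $m<N/2$ by Abel summation. The result is
$$|\langle G^\alpha,\cos qt\rangle|\le CC_\alpha(1+|q|)^{\alpha-1},$$
which also holds for $q=0$. Apply this with $q=p\pm p'$.

(iii) It suffices to treat real $u$. Write $x_j=u(t_j)$ for $0\le j<N/2$. By (5), the matrix of $\mathcal J_{G^\alpha}$ in these coordinates has off-diagonal entries $\frac12(g_{|j-i|}-g_{i+j+1})$. Its row sums vanish, so
$$\langle u,\mathcal J_{G^\alpha}u\rangle=\frac2N\sum_{0\le i<j<N/2}(g_{i+j+1}-g_{j-i})(x_i-x_j)^2 .$$
By the mean value theorem, $g_{i+j+1}-g_{j-i}\ge N^\alpha(2i+1)(2j)^{-2-\alpha}$.

Introduce the weighted means $m_j=j^{-2}\sum_{i<j}(2i+1)x_i$, with $m_0=x_0$, and put $v_j=x_j-m_j$. Jensen's inequality gives
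$$\langle u,\mathcal J_{G^\alpha}u\rangle\ge cN^{\alpha-1}\sum_j(j+1)^{-\alpha}v_j^2 .$$
Since $m_{j+1}-m_j=(2j+1)(j+1)^{-2}v_j$, we have $|x_j-m_{N/2}|\le|v_j|+2\sum_{k\ge j}|v_k|/(k+1)$. By Cauchy–Schwarz,
$$\Big(\sum_{k\ge j}\frac{|v_k|}{k+1}\Big)^2\le5(j+1)^{-1/4}\sum_{k\ge j}(k+1)^{-3/4}v_k^2 .$$
Multiply by $(j+1)^{-\alpha}$ and sum, using $\sum_{j\le k}(j+1)^{-1/4-\alpha}\le4(k+1)^{3/4-\alpha}$. For $\tilde u=u-m_{N/2}$ we obtain
$$\frac1N\sum_{j<N/2}\Big(\frac N{j+1}\Big)^\alpha\tilde u(t_j)^2\le C\langle u,\mathcal J_{G^\alpha}u\rangle .$$
For $\alpha=0$ this bounds $\|\tilde u\|^2$. For $\alpha=\frac12$ it bounds $\langle G,\tilde u^2\rangle$, and then (i) gives
$$c\|\tilde u\|_+^2\le\sum_py_pG_p\tilde u_p^2=\langle u,\mathcal J_Gu\rangle+\langle G,\tilde u^2\rangle\le C\langle u,\mathcal J_Gu\rangle .$$
Both claims follow because $u=\Pi\tilde u$. ∎

## 3 Hard Instances Near the Free Spectrum

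### 3.1 Encoding Boolean Equations in a Spectrum

We start from a system
$$\sum_{j\in I_k}x_j=\beta_k\quad(k=1,\dots,r),\qquad x\in\{\pm1\}^\nu,\tag{7}$$
with $I_k\subseteq\{1,\dots,\nu\}$ and integers $|\beta_k|\le\nu$. Deciding its solvability is NP-complete, since the case $\beta_k=|I_k|-2$ is Exact Cover [13]. For a vector $\sigma$ indexed by a set $S$ of integers, write $(\sigma*\sigma)_\ell=\sum_{i+j=\ell}\sigma_i\sigma_j$, summed over ordered pairs in $S$.

**Proposition 3.** *Given (7) and an integer $M\ge8r\nu$, one can construct in polynomial time sets of integers $S\subset[M,2M)$ and $\mathcal T\subset[2M,4M]$, and integers $|\tau_\ell|\le M$, such that (7) is solvable if and only if the following system is:*
$$(\sigma*\sigma)_\ell=\tau_\ell\quad(\ell\in\mathcal T),\qquad\sigma\in\{\pm1\}^S.\tag{8}$$
*Moreover, suppose $\sigma$ equals $x$ on $\nu$ designated positions and equals $1$ elsewhere. Then each $(\sigma*\sigma)_\ell-\tau_\ell$ is either identically zero or equal to $2(\sum_{j\in I_k}x_j-\beta_k)$ for some $k$.*

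*Proof.* Let $W=2r\nu$. Take the position $0$, auxiliary positions $W+2\nu k-j\in(W,2W)$ for $j\in I_k$, and designated positions $3W+j$ for $1\le j\le\nu$.

At an auxiliary position $\ell$ the convolution equals $2\sigma_0\sigma_\ell$, and we prescribe the value $2$. At $\ell=4W+2\nu k$ it equals $2\sum_{j\in I_k}\sigma_{W+2\nu k-j}\,\sigma_{3W+j}$, and we prescribe $2\beta_k$. These equations say that the auxiliary signs equal $\sigma_0$ and that $x_j=\sigma_0\sigma_{3W+j}$ solves (7). Finally, translate the positions by $M$ and the indices $\ell$ by $2M$. ∎

Fix an integer $a\ge1$ and set
$$L=M^\kappa,\qquad N=10ML,\qquad \epsilon=N^{-1/100},\qquad \eta=N^{-a-20}.$$
We write $U\lesssim U'$, or $U=\tilde O(U')$, if $|U|\le C(M\log N)^CU'$ with $C$ independent of $\kappa$ and $a$. Only finitely many such estimates occur. We fix the integer $\kappa$ so large that all their implied factors are at most $N^{1/1000}$ for large $M$, and we assume that $M$ is large.

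The *sign frequencies* are $p_i=2Li+1\in(N/5,2N/5]$ for $i\in S$. The *test frequencies* are $\ell^\pm=2L\ell+2\pm1$ for $\ell\in\mathcal T$. All of these are distinct elements of $P$. Let $\delta(p)\ge1$ be the distance from $p$ to the positive multiples of $2L$. Treating $p\le L$ and $p>L$ separately gives
$$\sum_p\frac1{p\sqrt{\delta(p)}}\lesssim N^{-1/2},\qquad\sum_p\frac1{p\,\delta(p)}\lesssim N^{-1}.\tag{9}$$

For the lower bound on certificates we need to let $\sigma$ range over the complex domain $\Omega=\{\sigma\in\mathbb C^S:M^{-1}<|\sigma_i|<M\}$. For $\sigma\in\Omega$ put
$$B_\sigma=\sum_{i\in S}\sigma_i\phi_{p_i},\qquad Q_\sigma=B_\sigma^2-\frac12\sum_i\sigma_i^2=\frac12\sum_{i\ne j}\sigma_i\sigma_j\cos(p_i-p_j)t-\frac12\sum_{i,j}\sigma_i\sigma_j\cos(p_i+p_j)t .$$
Every frequency in $Q_\sigma$ has modulus in $[2L,4N/5]$ and within $2$ of a multiple of $2L$. Hence (4) and Proposition 2(ii) give
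$$|(Q_\sigma)_p|+|(GB_\sigma)_p|\le CM^4\delta(p)^{-1/2}.\tag{10}$$
The only such frequency within distance $L$ of $\ell^\pm$ is $2L\ell+2$. So, with $\gamma=1/(2Ns_1)\in[1/\pi,1/2]$, formula (4) also gives
$$(Q_\sigma)_{\ell^\pm}=\mp\gamma\,(\sigma*\sigma)_\ell+\tilde O(N^{-1}).\tag{11}$$

Define $b\in V$ by $b_p=0$ at sign frequencies, $b_p=\frac1{10}$ at test frequencies, and $b_p=M^5\delta(p)^{-1/2}$ otherwise. Set
$$\rho(\sigma)=\epsilon^2\Phi(G)+b+\sum_{i\in S}\sigma_i^2\,y_{p_i}\phi_{p_i}+\gamma\sum_{\ell\in\mathcal T}(\sigma*\sigma)_\ell\,(\phi_{\ell^+}-\phi_{\ell^-}).$$
Let $\rho_*$ be the same expression with $\sigma_i^2$ replaced by $1$ and $(\sigma*\sigma)_\ell$ by $\tau_\ell$. Thus $\rho(\sigma)=\rho_*$ whenever $\sigma$ solves (8). Proposition 2(i) gives $\Phi(G)_p\lesssim1$, and so $\|\rho_*\|\lesssim N$.

The spectrum associated with (7) is defined as follows. For $k<N/2$ choose $\lambda_k\in\eta^3\mathbb Z$ with
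$$\big|\lambda_k-\mu_k-\tfrac12\eta^2\langle\rho_*,\psi_k\rangle\big|\le\eta^3,\tag{12}$$
and put $\lambda_{N/2}=0$ and $\lambda_{N-k}=-\lambda_k$. This takes polynomial time, since it requires evaluating explicit sums only to inverse-polynomial accuracy. We have $|\lambda_k-\mu_k|\le N^2\eta^2$, so the $\lambda_k$ are strictly decreasing.

### 3.2 From Potentials to Sign Vectors

The first step of the next proof is the trace identity behind discrete Ambarzumian theorems; see [12, Theorem 6].

**Proposition 4.** *If some $d\in\mathbb R^n$ satisfies $|E_k(d)-\lambda_k|\le\eta^3$ for all $k$, then (8) is solvable.*

*Proof.* *Step 1: reduction to the quadratic equations.* We have
$$\sum_jd_j^2=\operatorname{Tr}H(d)^2-\operatorname{Tr}A^2=\sum_k\big(E_k(d)^2-\mu_k^2\big)\le CN^3\eta^2 .$$
So $\|d\|_\infty\le N^2\eta$, and (3) gives $E_k^{(1)}(d)=O(N^6\eta^2)$. Split $d=d^++d^-$ into its symmetric and antisymmetric parts. Fourier inversion gives
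$$d_j^+=-\sum_kE_k^{(1)}(d)\cos(2\pi kj/N)=O(N^7\eta^2).$$
Replacing $d$ by $d^-$ therefore changes $E_k^{(2)}$ by $O(N^2\|d\|_\infty\|d^+\|_\infty)=O(N^{11}\eta^3)$. The first-order terms cancel in $E_k-E_{N-k}$, so
$$\tfrac12\big(E_k(d)-E_{N-k}(d)\big)=\mu_k+E_k^{(2)}(d^-)+O(N^{11}\eta^3).$$
Write $d^-=\eta\nabla T$ with real $T\in V_0$. Proposition 1 and (12) give $\|\Phi(T)-\Pi\rho_*\|\le N^{12}\eta\le N^{-1}$.

By (4) and (9), $\langle\rho_*,1\rangle=|S|+\tilde O(N^{-1/2})$. Also $\Pi\rho_*=\rho_*-\frac12\langle\rho_*,1\rangle$. Every sign vector $\sigma$ satisfies $\Phi(B_\sigma)=\sum_iy_{p_i}\phi_{p_i}-\frac12|S|-Q_\sigma$. Hence, for every sign vector,
$$\Phi(T)-\Phi(B_\sigma)=\epsilon^2\Phi(G)+b+\gamma\sum_\ell\tau_\ell(\phi_{\ell^+}-\phi_{\ell^-})+Q_\sigma+\zeta,\qquad\|\zeta\|\lesssim N^{-1/2}.\tag{13}$$

*Step 2: $T$ is close to some $B_\sigma$.* Pair (13) with $K$, and use $K_p\lesssim1/p$ together with (9) and (10). This gives
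$$\langle T,\mathcal J_KT\rangle-\langle B_\sigma,\mathcal J_KB_\sigma\rangle\lesssim\epsilon^2.\tag{14}$$
Since $\langle B_\sigma,\mathcal J_KB_\sigma\rangle\lesssim1$, Proposition 2(iii) yields $\|T\|\lesssim1$. Then $(T^2)_p\lesssim1$, and taking coefficients in (13) shows that
$$y_p\big(T_p^2-(B_\sigma)_p^2\big)\lesssim1\quad\text{for all }p .$$
Now choose $\sigma_i=\operatorname{sign}T_{p_i}$ and put $R=T-B_\sigma$. Then $R_{p_i}\lesssim N^{-1}$, and $R_p\lesssim p^{-1/2}$ for all $p$. By Proposition 2(i) and (ii),
$$\langle R,\mathcal J_KB_\sigma\rangle\lesssim N^{-1}+\sum_{i}\sum_p\frac{p^{-1/2}}{1+|p-p_i|}\lesssim N^{-1/2}.$$
Thus (14) gives $\langle R,\mathcal J_KR\rangle\lesssim\epsilon^2$, and Proposition 2(iii) gives $\|\Pi R\|\lesssim\epsilon$. Since $\langle R,1\rangle=-\langle B_\sigma,1\rangle\lesssim N^{-1}$, we conclude that $\|R\|\lesssim\epsilon$.

*Step 3: the test frequencies.* It follows that $(T^2-B_\sigma^2)_p\lesssim\epsilon$ for all $p$. Taking the coefficient at $\ell^\pm$ in (13) and using (11), we find
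$$0\le y_{\ell^\pm}T_{\ell^\pm}^2=\tfrac1{10}\pm\gamma\big(\tau_\ell-(\sigma*\sigma)_\ell\big)+\tilde O(\epsilon).$$
This holds for both signs, and $\gamma\ge1/\pi$. The integer $\tau_\ell-(\sigma*\sigma)_\ell$ must therefore vanish. ∎

### 3.3 From Sign Vectors to Potentials

We prove the converse for all $\sigma\in\Omega$ at once.

**Proposition 5.** *There is a holomorphic map $\sigma\mapsto d(\sigma)$ from $\Omega$ to the complex antisymmetric potentials, real for real $\sigma$, such that $\|d(\sigma)\|_\infty\le N^2\eta$ and*
$$E_k(d(\sigma))-\lambda_k=\tfrac12\eta^2\langle\rho(\sigma)-\rho_*,\psi_k\rangle,\qquad k=1,\dots,n.\tag{15}$$

*Proof.* *Step 1: an approximate solution.* Put $F=\epsilon G+B_\sigma$ and
$$e=b+Q_\sigma+2\epsilon GB_\sigma+\gamma\sum_\ell(\sigma*\sigma)_\ell(\phi_{\ell^+}-\phi_{\ell^-}).$$
By (10) and (11), we have $e_p\lesssim1$ at sign frequencies and $|e_p-b_p|\le b_p/2$ at all other frequencies. Define $T\in V$ by
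$$T_p^2=(B_\sigma)_p^2+\epsilon^2G_p^2+e_p/y_p.\tag{16}$$
At $p=p_i$ we take the root $\sigma_i+\tilde O(N^{-1})$. Elsewhere the right side has positive real part, and we take the principal root. Then $T$ is holomorphic in $\sigma$ and real for real $\sigma$.

Let $w=T-F$. At sign frequencies $w_p\lesssim N^{-1/2}$. At the other frequencies,
$$\operatorname{Re}T_p\ge(\operatorname{Re}T_p^2)^{1/2}\ge\epsilon G_p,\qquad |w_p|=\frac{|e_p|}{y_p|T_p+\epsilon G_p|}\le\frac{Cb_p}{\epsilon\sqrt p}.\tag{17}$$
By (9), $\|w\|\lesssim\epsilon^{-1}N^{-1/2}$. In particular $\|T\|\lesssim1$ and $\|2F+w\|_+\lesssim N^{1/4}$.

Equation (16) says that $\sum_py_pT_p^2\phi_p$ and $\rho(\sigma)+F^2$ differ by a constant. Hence $\Phi(T)-\Pi\rho(\sigma)=-\Pi\big(w(2F+w)\big)$, and (6) gives
$$\|\Phi(T)-\Pi\rho(\sigma)\|_Y\lesssim\epsilon^{-1}N^{-1/4}.\tag{18}$$

*Step 2: the linearization.* We claim that $\mathcal J_T$ is invertible on $V_0$, with
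$$\|u\|_X\lesssim\epsilon^{-2}\|\mathcal J_Tu\|_Y.\tag{19}$$
Let $u\in V_0$ and $f=\mathcal J_Tu$. From $y_pT_pu_p=f_p+(Tu)_p$ we get
$$y_p|T_p|\,|u_p|\lesssim\|f\|_Y+\|u\|_+.\tag{20}$$
Next consider the identity
$$\langle\bar u,f\rangle=\epsilon\langle\bar u,\mathcal J_Gu\rangle+\sum_py_p(T_p-\epsilon G_p)|u_p|^2-\langle w,|u|^2\rangle-\langle B_\sigma,|u|^2\rangle .$$
We estimate its four terms in order.

- The first is at least $c\epsilon\|u\|_+^2$, by Proposition 2(iii).
- In the second, the sign frequencies contribute $\tilde O(N^{-1})(\|f\|_Y+\|u\|_+)^2$, by (20). The other summands have nonnegative real part, by (17).
- The third is $\tilde O(\epsilon^{-1}N^{-1/2})\|u\|_+^2$, by (6).
- The fourth is $\tilde O(N^{-1/4})\|u\|_+^2$. Indeed, $|B_\sigma|\le M^2$ pointwise, and the part of $u$ with frequencies above $N/20$ has norm at most $CN^{-1/4}\|u\|_+$. For the remaining part, (4) gives $\langle B_\sigma,\phi_p\phi_{p'}\rangle\lesssim N^{-1}$ when $p,p'\le N/20$, while $\sum_p|u_p|\le CN^{1/4}\|u\|_+$.

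Taking real parts, we obtain
$$c\epsilon\|u\|_+^2\le\|f\|_Y\|u\|_++\tilde O(N^{-1/4})(\|f\|_Y+\|u\|_+)^2 .$$
Therefore $\|u\|_+\le C\epsilon^{-1}\|f\|_Y$. Since $y_p|T_p|\ge c\epsilon\sqrt p$ for every $p$, estimate (20) now gives (19).

*Step 3: an exact solution.* For $U\in V$ with $\|U\|\le N$ we have $\|\nabla U\|_\infty\le N^2$. Define
$$\Psi(U)=\frac2{\eta^{2}}\sum_{k<N/2}\big(E_k(\eta\nabla U)-\mu_k\big)\psi_k,\qquad \xi=\frac2{\eta^{2}}\sum_{k<N/2}(\lambda_k-\mu_k)\psi_k-\Pi\rho_* .$$
By (3) and Proposition 1, $\|(\Psi-\Phi)(U)\|\le N^{11}\eta\le N^{-1}$. By Cauchy's estimate, the derivative of $\Psi-\Phi$ obeys the same bound on $\|U\|\le N-1$. By (12), $\|\xi\|\le N^{-1}$.

The equation $\Psi(T+u)=\Pi\rho(\sigma)+\xi$, for $u\in V_0$, is equivalent to
$$u=\tfrac12\mathcal J_T^{-1}\big[\Pi\rho(\sigma)-\Phi(T)+\xi-\Phi(u)-(\Psi-\Phi)(T+u)\big].$$
Consider the right side on the ball $\|u\|_X\le N^{-1/10}$, and note that $\|\cdot\|\le\|\cdot\|_X$ and $\|\cdot\|_Y\le2\|\cdot\|$. By (6), (18) and (19), its $X$-norm is
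$$\tilde O(\epsilon^{-3}N^{-1/4}+\epsilon^{-2}N^{-1/5})=\tilde O(N^{-0.18}),$$
and its Lipschitz constant is $\tilde O(\epsilon^{-2}N^{-1/10})=\tilde O(N^{-0.08})$. It is therefore a contraction of the ball, uniformly in $\sigma$.

The iterates starting from $0$ are holomorphic in $\sigma$ and real for real $\sigma$, and so is their uniform limit $u$. Put $d(\sigma)=\eta\nabla(T+u)$. Then (15) holds for $k<N/2$. It holds for the remaining $k$ because both sides change sign under $k\mapsto N-k$. ∎

### 3.4 NP-Hardness

**Theorem 6.** *Fix an integer $a\ge1$, and write $N=n+1$ and $\theta=N^{-3a-60}$. Given $\lambda_1>\dots>\lambda_n$ in $\theta\mathbb Z$ with $|\lambda_k-\mu_k|\le N^{-a}$ for all $k$, it is NP-hard to distinguish the following two cases:*

1. *Some $d\in\mathbb R^n$ with $\|d\|_\infty\le N^{-a}$ satisfies $E_k(d)=\lambda_k$ for all $k$.*
2. *Every $d\in\mathbb R^n$ satisfies $\max_k|E_k(d)-\lambda_k|>\theta$.*

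*Proof.* Given (7), let $M$ be the larger of $8r\nu$ and a sufficiently large constant, and form the spectrum (12). Here $\theta=\eta^3$, and $n$ is polynomial in $r\nu$. If (7) is solvable, apply Proposition 5 to a solution of (8) to obtain case 1. Otherwise Propositions 3 and 4 give case 2. ∎

This promise problem also lies in NP, because a solution rounded to accuracy $\theta/2$ excludes case 2. The same check shows that it is NP-hard to compute a potential matching the spectrum to within $\theta/2$, even when an exact solution is promised.

### 3.5 A Lower Bound for Infeasibility Certificates

We now apply the construction to a single equation with a parity obstruction. We need the following result of Grigoriev [9].

**Theorem 7 (Grigoriev).** *Let $\nu$ be odd. Define a linear functional $\tilde{\mathbb E}$ on real functions on $\{0,1\}^\nu$ by*
$$\tilde{\mathbb E}\prod_{j\in I}z_j=\binom{\nu/2}{|I|}\Big/\binom{\nu}{|I|}.$$
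*Then every real polynomial $g$ of degree at most $(\nu-1)/2$ satisfies $\tilde{\mathbb E}\,g^2\ge0$ and $\tilde{\mathbb E}\big[(\sum_jz_j-\nu/2)\,g\big]=0$.*

The displayed moments have modulus at most $1$. The coefficient of $\prod_{j\in I}z_j$ in a function $f$ on the cube has modulus at most $2^{|I|}\max|f|$. Hence $|\tilde{\mathbb E}f|\le3^\nu\max|f|$. We combine this bound with low-degree approximation, a strategy also used in [15].

**Theorem 8.** *There is an absolute constant $c_0>0$ with the following property. For each integer $a\ge1$ and infinitely many $n$, there is a spectrum as in case 2 of Theorem 6 such that, in every certificate (2), some multiplier $h_f$ has degree greater than $n^{c_0}$ or has a coefficient of modulus greater than $\exp(n^{c_0})$.*

*Proof.* Let $\nu$ be large and odd, and let (7) be the single equation $x_1+\dots+x_\nu=0$. Take $M=8\nu$, so that $N=10(8\nu)^{\kappa+1}$. The equation has no solution, so the spectrum (12) is in case 2. Put $c_0=1/(4\kappa+4)$ and $\Gamma=\exp(n^{2c_0})=\exp(O(\sqrt\nu))$. Suppose that some certificate (2) has all degrees at most $n^{c_0}$ and all coefficients at most $\exp(n^{c_0})$ among its multipliers.

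We first show that, for complex $Z$ with entries of modulus at most $2$,
$$|h_f(Z)|\le\Gamma,\qquad\|g(Z)\|_2\le\Gamma,\qquad\text{where }g=(g_j)_j .\tag{21}$$
There are at most $n^3$ scalar variables, so counting monomials bounds $|h_f|$ by $\exp(O(n^{c_0}\log n))$ whenever the entries have modulus at most $4$. By (2), a bound of the same form holds for $\|g\|_2$ at real points with entries in $[-4,4]$, and $\deg g_j\le n^{c_0}$. By Bernstein's inequality, a polynomial of degree $m$ bounded by $1$ on $[-1,1]$ has modulus at most $(1+\sqrt2)^m$ at $\mathrm i$. Apply this to unit linear functionals of $t\mapsto g(\operatorname{Re}Z+t\operatorname{Im}Z)$. This proves (21).

For $z\in\mathbb C^\nu$ with $\|z\|_\infty\le100$, let $\sigma(z)$ equal $e^{\mathrm i\pi z_j}$ at the $j$th designated position and $1$ elsewhere. For large $\nu$ it lies in $\Omega$. The tuple $Z(z)=\big(Z_k(d(\sigma(z)))\big)_k$ is holomorphic in $z$, with entries of modulus at most $2$.

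For $z\in\{0,1\}^\nu$, this tuple consists of the spectral projections of a real matrix $H(d)$. It therefore satisfies every equation of (1) except possibly the equations $f_{st}=0$. By Proposition 3 and (15), there are constants $\omega_k\in[-1,1]$, independent of $z$, such that
$$\lambda_k-E_k(d(\sigma(z)))=\omega_k\Big(\sum_jz_j-\frac\nu2\Big).$$
Since $\sum_kE_k(d)Z_k(d)=H(d)$, we get $f_{st}(Z(z))=(\sum_jz_j-\nu/2)\sum_k\omega_kZ_k(z)_{st}$. On the cube, (2) thus becomes
$$-1=\|g(Z(z))\|_2^2+\Big(\sum_jz_j-\frac\nu2\Big)h(z),\qquad h(z)=\sum_{s<t}h_{f_{st}}(Z(z))\sum_k\omega_kZ_k(z)_{st}.$$

The functions $g(Z(z))$ and $h(z)$ are holomorphic on the polydisc of radius $100$, where they are bounded by $\Gamma$ and $n^3\Gamma$ respectively. They are real on the cube. Truncate their Taylor series at degree $(\nu-1)/2$ and take real parts of the coefficients, obtaining $\tilde g$ and $\tilde h$. By Cauchy's estimates along lines through the origin, the errors on the cube are at most $10^{1-\nu}\Gamma$ and $10^{1-\nu}n^3\Gamma$. Hence
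$$\Big|1+\|\tilde g(z)\|_2^2+\Big(\sum_jz_j-\frac\nu2\Big)\tilde h(z)\Big|\le n^5\Gamma^210^{-\nu}\qquad\text{on }\{0,1\}^\nu .$$
Applying $\tilde{\mathbb E}$ and Theorem 7 gives $1\le n^5\Gamma^2(3/10)^\nu$, which is false for large $\nu$. ∎

## 4 Conclusions

We have shown that the discrete inverse Sturm–Liouville problem is strongly NP-hard in every inverse-polynomial neighborhood of the free spectrum. In the same neighborhoods, the hierarchy of [3] needs polynomial degree or coefficients of size $\exp(n^{c_0})$ to certify infeasibility. These are asymptotic worst-case statements with unoptimized exponents, so they are consistent with the good performance reported in [3] on small instances. The construction prescribes all $n$ eigenvalues and uses potentials that oscillate at the scale of the grid.

Two questions remain. First, Theorem 8 does not exclude low-degree certificates with enormous coefficients, and it would be interesting to remove the restriction on their size. Second, the exact decision problem belongs to the existential theory of the reals, and we do not know whether it is complete for that class.
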